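# Counting independent sets beyond the tree threshold in sparse graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a deterministic approximation scheme for the hard-core partition function whose range of activities is governed by the degeneracy of the graph and depends only logarithmically on the maximum degree. Let $\theta\in(0,1]$. On any $n$-vertex graph of degeneracy $k$ and maximum degree $\Delta$, and for any activity $\lambda\le c/(k\log 2\Delta)^{1+\theta}$, the scheme achieves relative error $\epsilon$ in time $(n/\epsilon)^{O(1/\theta)}$. Here $c$ is a very small absolute constant, and neither $k$ nor $\Delta$ has to be bounded. Weitz's theorem, and its recent extension to unbounded degrees, require $\lambda<\lambda_c(\Delta)\approx e/\Delta$. For fixed $k$ and large $\Delta$ our bound is far above this threshold, in a regime where strong spatial mixing and zero-freeness both fail. The algorithm eliminates the vertices in an adaptively chosen order. We show that a certain sum over trees then converges, and that it can be evaluated without randomness.

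## 1 Introduction

The hard-core model with activity $\lambda$ gives weight $\lambda^{|I|}$ to each independent set $I$ of a graph, and the basic computational problem is to approximate the total weight. Weitz [17] gave a deterministic fully polynomial approximation scheme (FPTAS) for graphs of fixed maximum degree $\Delta$ and $\lambda<\lambda_c(\Delta)=(\Delta-1)^{\Delta-1}/(\Delta-2)^\Delta$. This is the uniqueness threshold of the regular tree. The same range was later reached through complex zeros [3, 11, 12] and through the Glauber dynamics [1], which also covers the threshold itself [4]. Yin and Zhang [18] recently removed the assumption that $\Delta$ is fixed, obtaining an FPTAS on all graphs for $\lambda\le(1-\delta)\lambda_c(\Delta)$. Above $\lambda_c(\Delta)$ no efficient approximation exists unless NP = RP [15, 16, 7].

The hard instances are nearly regular, so one can hope to do better when vertices of large degree are exceptional. Sinclair, Srivastava, Štefankovič and Yin [14] replaced the maximum degree in Weitz's theorem by the connective constant, assumed bounded. Hayes [9] and Efthymiou [6] analyzed the Glauber dynamics in terms of the spectral radius. However, on graphs of degeneracy $k\ge2$ both parameters can be of order $\sqrt{k\Delta}$, and the permitted activity is then still polynomially small in $\Delta$. Larger activities have been reached on special classes. Guo and Zhang [8] gave a randomized scheme for planar graphs at a small constant activity, and Chen, Wang and Zhang [5] gave a deterministic scheme for random regular graphs far beyond $\lambda_c$.

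In this paper we give an FPTAS for *every* graph of degeneracy $k$ and maximum degree $\Delta$ when $\lambda\le c/(k\log2\Delta)^{1+\theta}$, for any fixed $\theta\in(0,1]$. The exponent in the running time depends only on $\theta$. For example, on graphs of bounded degeneracy with $\Delta=\sqrt n$, the range of [18] is $\lambda=O(n^{-1/2})$, while ours extends to order $(\log n)^{-1-\theta}$. We stress that the improvement is asymptotic. Our constant $c$ is tiny, and nothing is gained for nearly regular graphs, where $\lambda_c$ is optimal.

The two standard deterministic methods face an obstacle in this range. Trees have degeneracy 1. They violate strong spatial mixing above $\lambda_c(\Delta)$, and the zeros of their partition functions accumulate at $\lambda_c(\Delta)$ [12]. They are nevertheless easy, because they can be summed from the leaves inwards. Our algorithm extends this observation. It sums out one vertex at a time, always choosing one that interacts weakly with those that remain. Each step lowers the effective activities of the neighbors, and we keep track of this effect explicitly. All other effects form a convergent sum over labelled trees.

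Several ingredients have precedents. Eliminating weakly interacting vertices is modelled on approximate Gaussian elimination [10]. Sums over trees are classical in the theory of the cluster expansion (see [13]). To evaluate our sum on graphs of unbounded degree we use greedy $L^2$ compression, a form of Maurey's argument that Yin and Zhang [18] applied to counting; their algorithm for matchings also expands around reference values. We combine the compression with a Cauchy–Schwarz induction in the spirit of [2]. Our main contributions are the rule for choosing the order and the proof that this rule never gets stuck.

## 2 Preliminaries and statement of results

Let $G=(V,E)$ have $n$ vertices, and let $Z=\sum_I\lambda^{|I|}$, where the sum is over independent sets. We write $u\sim w$ for adjacency. The graph has *degeneracy* at most $k$ if every nonempty subgraph has a vertex of degree at most $k$. Removing such vertices one at a time gives an orientation with all out-degrees at most $k$. We fix this orientation and write $u\to w$ for its arcs. Numerical inputs are rational, and running times omit a factor polynomial in their bit length.

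Our derandomization tool concerns the following kind of quantity.

**Definition 2.1** A *tree average of arity $r$* is specified by the following data, given as explicit tables.

- A tree, and for each node a finite set of states. Each state carries a nonnegative integer, its *time*. Given the states of all nodes, $\operatorname{link}(a,a')$ is the largest time on the path from $a$ to $a'$, endpoints included.
- A distribution on assignments of states, proportional to a product of nonnegative weights. Each weight depends on one node or on the two ends of an edge.
- A list of *factors* with values in $[-1,1]$. Each depends only on the states of at most $r$ nodes, not necessarily adjacent, and on the links between these nodes.

Its *value* is the expectation of the product of the factors.

**Theorem 2.2** *For every fixed $r$, the value of a tree average of arity $r$ can be computed deterministically within additive error $\gamma$, in time polynomial in the input size and $1/\gamma$.*

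Our main result trades the activity against the running time.

**Theorem 2.3** *Let $G$ have degeneracy at most $k$ and maximum degree at most $\Delta$, where $1\le k,\Delta\le n$. Put $L=\lceil\log_2 2\Delta\rceil$, let $\zeta\ge2$ be an integer, and suppose that*
$$0<\lambda\le\frac{2^{-71}}{\zeta^3kL}.$$
*There is a deterministic algorithm that, given $\epsilon\in(0,1]$, outputs $\widehat Z$ with $e^{-\epsilon}Z\le\widehat Z\le e^\epsilon Z$ in time $(n/\epsilon)^{O(1+\log(kL)/\log\zeta)}$. The implied constant is absolute.*

The choice $\zeta=\lceil(2kL)^{\theta/3}\rceil$ satisfies $\zeta^3\le16(kL)^\theta$ and gives the following.

**Corollary 2.4** *Let $\theta\in(0,1]$. On every graph, with $k$ and $L$ as above, and for every $0<\lambda\le2^{-75}(kL)^{-1-\theta}$, the partition function can be approximated deterministically within a factor $e^{\pm\epsilon}$ in time $(n/\epsilon)^{O(1/\theta)}$.*

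**Remark:** The choice $\zeta=2$ reaches activities of order $1/(k\log2\Delta)$, with exponent $O(\log 2kL)$. Graphs of maximum degree $k$ have degeneracy at most $k$, so for $k\ge3$ the range cannot extend past $\lambda_c(k)=\Theta(1/k)$ unless NP = RP. The range of Theorem 2.3 is therefore within a factor $O(\log\Delta)$ of the best possible.

## 3 A tree representation for vertex elimination

For $U\subseteq V$, let $\mathcal A_U$ be the commutative real algebra generated by $z_u$, $u\in U$, with relations $z_u^2=0$ and $z_uz_w=0$ for $u\sim w$. The monomials $z^X$ with $X\subseteq U$ independent form a basis. Elements without constant term are nilpotent, so they can be substituted into power series.

We eliminate the vertices in an order $v_1,\dots,v_n$, and put $U_t=V\setminus\{v_1,\dots,v_t\}$. At step $t$ we also choose a number $\kappa_t\in[0,2\lambda]$, and put $p_t=1/(1+\kappa_t)$. These choices define elements $K_t\in\mathcal A_{U_t}$ as follows.

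Let $K_0=\lambda\sum_uz_u$. With $v=v_t$, write
$$K_{t-1}=K^\circ+D+z_v(\kappa_t^*+b).$$
Here $D$ collects the monomials containing a neighbor of $v$, and $K^\circ$ those containing neither $v$ nor a neighbor. The number $\kappa_t^*$ is the coefficient of $z_v$. The element $b$ has no constant term and involves neither $v$ nor its neighbors. Define
$$K_t=K^\circ+D+\log\bigl(1+(\kappa_t+b)e^{-D}\bigr).\tag{1}$$
If $\kappa_t=\kappa_t^*$, this sums out $v$ exactly. The next lemma shows that small errors are harmless.

**Lemma 3.1** *Suppose that $|\kappa_j-\kappa_j^*|\le\gamma\le1/(4n)$ for all $j\le t$. Then the coefficient of each $z_u$, $u\in U_t$, in $K_t$ lies in $(0,2\lambda]$. If $t=n$, then*
$$(1-\gamma)^nZ\le\prod_j(1+\kappa_j)\le(1+\gamma)^nZ.$$

**Proof:** Let $P_t(X)$ be the coefficient of $z^X$ in $e^{K_t}$, and let $\delta=\kappa_t-\kappa_t^*$. Since $z_vD=0$,
$$(1+\delta z_v)e^{K_{t-1}}=e^{K^\circ+D}+z_v(\kappa_t+b)e^{K^\circ},\qquad e^{K_t}=e^{K^\circ+D}+(\kappa_t+b)e^{K^\circ}.$$
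Hence $P_t(X)=P_{t-1}(X)$ if $X$ contains a neighbor of $v$, and otherwise
$$P_t(X)=(1+\delta)P_{t-1}(X)+P_{t-1}(X\cup\{v\}).$$
The numbers $Z_t(X)=\sum_{I:\,I\cap U_t=X}\lambda^{|I|}$ have the same initial values and satisfy this recursion with $\delta=0$. So $P_t(X)/Z_t(X)$ lies between $(1-\gamma)^t$ and $(1+\gamma)^t$.

The coefficient of $z_u$ in $K_t$ is $P_t(\{u\})/P_t(\emptyset)$. The first claim follows from $Z_t(\{u\})\le\lambda Z_t(\emptyset)$ and $(\frac{1+\gamma}{1-\gamma})^n\le e^{2/3}<2$. The second follows from $K_n=\sum_j\log(1+\kappa_j)$. $\square$

It therefore suffices to estimate the numbers $\kappa_t^*$. To expand them, let $c_{i,i'}(\kappa)$ be the coefficient of $x^iy^{i'}$ in $\log(1+(\kappa+x)e^{-(1+\kappa)y})$. For $0\le\kappa\le1/8$ and complex $|x|,|y|\le1/8$, this function has modulus at most $1$, and at most $2\kappa$ when $x=0$. Cauchy's estimate gives
$$|c_{i,i'}(\kappa)|\le8^{i+i'},\qquad|c_{0,i'}(\kappa)|\le2\kappa\,8^{i'}.\tag{2}$$
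Call a pair $(i,i')$ *admissible* if $i\ge1$ or $i'\ge2$. Since $c_{0,1}(\kappa)=-\kappa$, equation (1) becomes
$$K_t=\log(1+\kappa_t)+K^\circ+p_tD+\sum_{(i,i')\text{ admissible}}c_{i,i'}(\kappa_t)\,b^i(p_tD)^{i'}.\tag{3}$$

We record the terms produced by (3) as *diagrams*. A diagram is a tree whose nodes are alternately *particles*, labelled by vertices of $G$, and *events*, labelled by times. After step $t$, a particle is *live* if its label is in $U_t$. The live particles of a diagram $T$ will have distinct labels, forming a nonempty independent set $Y(T)$, the *support*. We say that $T$ *touches* $v$ if $Y(T)$ contains a neighbor of $v$.

Fix any linear order on $V$. The family $\mathcal D_0$ consists of the $n$ single particles, each of weight $\lambda$. The family $\mathcal D_t$ consists of the following diagrams.

1. Every $T\in\mathcal D_{t-1}$ with $v_t\notin Y(T)$. Its weight is multiplied by $p_t$ if it touches $v_t$.
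2. Every diagram built as follows from an admissible pair $(i,i')$ and two ordered lists of members of $\mathcal D_{t-1}$.
   - The first list has $i$ diagrams, whose supports contain $v_t$ and at least one other vertex. The second has $i'$ diagrams that touch $v_t$. After $v_t$ is removed, the supports must be disjoint and have an independent union.
   - A new event of time $t$ is joined by a *closing edge* to the particle labelled $v_t$ in each diagram of the first list. It is joined by a *side edge* to each diagram of the second list, at the live particle with the smallest label adjacent to $v_t$. The edges of each type are numbered according to the lists.
   - The weight is $c_{i,i'}(\kappa_t)\,p_t^{i'}$ times the product of the weights of the constituents.

Writing $w_t(T)$ for the weight, we get from (3), by induction,
$$K_t=\sum_{j\le t}\log(1+\kappa_j)+\sum_{T\in\mathcal D_t}w_t(T)\,z^{Y(T)}.\tag{4}$$

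The *$j$-clusters* of $T$ are the components left after deleting all events of time at least $j$. They are the members of $\mathcal D_{j-1}$ from which $T$ was built. Let $n_j(T)$ be the number of them that touch $v_j$, and let $m(T)$ be the number of particles. Then
$$w_t(T)=\lambda^{m(T)}\prod_{\text{events }e}c(e)\prod_{j\le t}p_j^{\,n_j(T)},\tag{5}$$
where $c(e)=c_{i,i'}(\kappa_j)$ for an event of time $j$ with $i$ closing edges and $i'$ side edges.

## 4 Choosing the order: convergence of the representation

Assume the hypotheses of Theorem 2.3, and set
$$A=2^{10},\qquad Q=32\zeta,\qquad\tau=\frac{2^{-36}}{QL},\qquad\eta=\frac\lambda\Delta,\qquad\gamma=\min\Bigl\{\frac\eta4,\frac\epsilon{4n}\Bigr\}.$$
The bound on $\lambda$ says that $kQ^2\lambda\le2^{-20}\tau$. For $u\in U_t$ put
$$g_u(t)=\lambda\prod_{j\le t,\ v_j\sim u}p_j,\qquad y_u(t)=g_u(t)+\eta,\qquad S_u(t)=\sum_{j\le t,\ v_j\sim u}\bar y_j,$$
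where $\bar y_j=y_{v_j}(j-1)$. Thus $g_u$ is the weight of the single particle $u$, and $y_u\le2\lambda$.

The *mass* of a diagram $T\in\mathcal D_t$ is
$$|w_t(T)|\;\zeta^{m(T)}\prod_{j\le t}(1+\tau\bar y_j)^{n_j(T)}\prod_{u\in Y(T)}32(1+\eta)^{\deg_t(u)},\tag{6}$$
where $\deg_t(u)$ is the number of neighbors of $u$ in $U_t$.

We bound masses by a vector $M$ and a symmetric matrix $C$, both indexed by $U_t$, which the algorithm can compute. Initially $M_u=Q\lambda(1+\eta)^{\deg_0(u)}$ and $C=0$. At step $t$, with $v=v_t$ and $u,w\in U_t$, put
$$\alpha_t=\frac{1+A\tau\bar y_t}{(1+\kappa_t)(1+\eta)},\qquad h_u(t)=\begin{cases}\bar y_tM_u(t-1)&\text{if }u\sim v,\\ C_{uv}(t-1)+\bar y_t\sum_{x\in U_t,\,x\sim v}C_{ux}(t-1)&\text{otherwise,}\end{cases}$$
$$M_u(t)=\alpha_t^{[u\sim v]}M_u(t-1),\qquad C_{uw}(t)=\alpha_t^{[u\sim v\text{ or }w\sim v]}C_{uw}(t-1)+\frac{A\,h_u(t)h_w(t)}{\bar y_t}.\tag{7}$$
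Square brackets denote indicators. Let $R_u(t)=\sum_{w\in U_t}C_{uw}(t)$.

A vertex $v\in U_t$ is *good* if
$$R_v(t)\le\tau y_v(t)\qquad\text{and}\qquad\sum_{x\in U_t,\,x\sim v}y_x(t)\le\frac\tau{3Q}.\tag{8}$$
Step $j$ is *sound* if $v_j$ is good in $U_{j-1}$ and $|\kappa_j-\kappa_j^*|\le\gamma$.

**Theorem 4.1** *Suppose that the first $t$ steps are sound.*

*(a) For all $j\le t$, we have $\bar y_j/2\le\kappa_j+\eta\le3\bar y_j/2$.*

*(b) The diagrams of $\mathcal D_t$ whose support contains $u$ have total mass at most $M_u(t)\le1$. Those whose support contains two distinct vertices $u,w$ have total mass at most $C_{uw}(t)$.*

*(c) If $t<n$, there is a good vertex $v\in U_t$ with $R_v(t)\le\tau y_v(t)/2$.*

We first draw some consequences of (a). This is the only place where the logarithm is needed.

**Lemma 4.2** *If (a) holds up to time $t$, then $1/2\le\alpha_j\le1-\bar y_j/4$ for $j\le t$, and at time $t$ every $u\in U_t$ satisfies*
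$$g_u(e^{A\tau S_u}-1)\le y_u/4,\qquad M_u\le2Qy_u,\qquad S_uM_u\le64QL\,y_u.$$

**Proof:** The bounds on $\alpha_j$ follow from (a), since $A\tau\le1/16$ and $\bar y_j\le1/4$. Also, (a) and $\log(1+\kappa_j)\ge\kappa_j/2$ give $g_u\le\lambda e^{-S_u/4+\Delta\eta/2}\le2\lambda e^{-S_u/4}$.

We claim that $g_uS_ue^{A\tau S_u}\le32Ly_u$. If $S_u\le16L$, this holds because $e^{16A\tau L}\le2$. Otherwise the left side is at most
$$2\lambda\,(S_ue^{-S_u/8})\,e^{-S_u/16}\le6\lambda e^{-L}\le6\eta.$$
The first inequality follows from the claim and $e^x-1\le xe^x$. For the other two, note that
$$M_u\le Q(1+\eta)^{\deg_t(u)}g_ue^{A\tau S_u},\tag{9}$$
and that $(1+\eta)^\Delta\le e^\lambda\le8/5$. $\square$

**Proof of Theorem 4.1:** We prove (a) and (b) by induction on $t$, together with two further inequalities:
$$\sum_{u\in U_j}h_u(j)\le2\tau\bar y_j\qquad(j\le t),\tag{10}$$
$$\frac{R_u(t)}{M_u(t)}+\frac18\sum_{j\le t,\ v_j\not\sim u}\frac{h_u(j)}{M_u(j)}\le4A\tau S_u(t)\qquad(u\in U_t).\tag{11}$$
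By Lemma 4.2, these statements imply $M_u\le1$ and $R_u\le256A\tau QL\,y_u\le y_u$. They all hold at $t=0$. Assume them at time $t-1$, and write $v=v_t$ and $y=\bar y_t$.

*Proof of (a).* By (4), $\kappa_t^*$ is the total weight of the diagrams of $\mathcal D_{t-1}$ with support $\{v\}$. Put $Q'=Q(1+\eta)^{\deg_{t-1}(v)}$. Each of these diagrams has mass at least $Q'$ times its absolute weight. One of them is the single particle, of weight $g_v$. So (b), (9) and Lemma 4.2 give
$$|\kappa_t^*-g_v|\le M_v/Q'-g_v\le y/4.$$
As $\gamma\le y/4$, we get $|\kappa_t-g_v|\le y/2$, which is (a).

*Proof of (b).* In $\mathcal D_{t-1}$, let $32\mathsf b$ be the total mass of the diagrams whose support contains $v$ and another vertex. Let $\mathsf d$ be the total mass of those touching $v$. Define $\mathsf b_u$ and $\mathsf d_u$ in the same way, using only supports that contain $u$. By (8), Lemma 4.2 and the induction hypothesis,
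$$\mathsf b\le\tau y,\qquad\mathsf d\le\tau,\qquad\mathsf b_u+y\,\mathsf d_u\le h_u(t).$$
For $u\sim v$ the last inequality uses $\mathsf b_u=0$, which holds because supports are independent.

The mass of a touching diagram is multiplied by at most
$$\beta=\frac{1+\tau y}{(1+\kappa_t)(1+\eta)}\le1,$$
whether it is kept or used as a constituent. A constituent containing $v$ loses the factor for $v$ in (6), which is at least $32$. We now drop the requirements of disjointness and independence. By (2), the total mass of the new diagrams is bounded term by term by the series
$$\Phi(\mathsf b,\mathsf d)=\frac{8\mathsf b}{(1-8\mathsf b)(1-8\mathsf d)}+\frac{128\kappa_t\mathsf d^2}{1-8\mathsf d}.$$
Since $\kappa_t\le3y/2$, its partial derivatives at $(\mathsf b,\mathsf d)$ satisfy
$$\Phi_1\le16,\qquad\Phi_2\le500\tau y,\qquad\Phi_{11},\Phi_{12}\le500,\qquad\Phi_{22}\le500y.$$

Consider one old diagram together with all the new diagrams that use it. Their total mass in $\mathcal D_t$ is at most the old mass times

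- $\beta+\Phi_2\le\alpha_t$, if it touches $v$;
- $\Phi_1/32\le1/2$, if its support contains $v$;
- $1$, otherwise.

If $u\sim v$, every diagram whose support contains $u$ touches $v$. This proves the bound for one vertex. For two vertices, it bounds the contribution in which $u$ and $w$ come from the same old diagram by the first term of $C_{uw}(t)$ in (7). The contribution in which they come from different constituents is at most
$$\Phi_{11}\mathsf b_u\mathsf b_w+\Phi_{12}(\mathsf b_u\mathsf d_w+\mathsf d_u\mathsf b_w)+\Phi_{22}\mathsf d_u\mathsf d_w\le\frac Ay\,h_u(t)h_w(t).$$
This proves (b).

*Proof of (10) and (11).* By the symmetry of $C$ and by (8), with $M$, $R$ and $y_x$ taken at time $t-1$,
$$\sum_uh_u(t)\le R_v+y\sum_{x\sim v}(M_x+R_x)\le\tau y+3Qy\sum_{x\sim v}y_x\le2\tau y.$$
This is (10). So the last term of (7) adds at most $2A\tau h_u(t)$ to the row sum of $u$. If $u\sim v$, then $\alpha_t\ge1/2$ gives
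$$\frac{R_u(t)}{M_u(t)}\le\frac{R_u(t-1)}{M_u(t-1)}+4A\tau y.$$
If $u\not\sim v$, then $M_u$ is unchanged. The row loses $C_{uv}+(1-\alpha_t)\sum_{x\sim v}C_{ux}$, which is at least $h_u(t)/4$. Hence $R_u(t)\le R_u(t-1)-h_u(t)/8$. Both cases preserve (11), and the induction is complete.

*Proof of (c).* All sums over vertices now range over $U_t$. Let $W=\sum_uy_u(t)$ and $\rho_u(j)=M_u(t)/M_u(j)$. Unrolling (7) gives
$$\sum_uR_u(t)\le\sum_{j\le t}\frac A{\bar y_j}\sum_{u,w}h_u(j)h_w(j)\min\{\rho_u(j),\rho_w(j)\}.$$

First take the terms in which $u$ or $w$ is not adjacent to $v_j$. By (10), (11) and Lemma 4.2, they contribute at most
$$4A\tau\sum_u\ \sum_{j:\,v_j\not\sim u}h_u(j)\rho_u(j)\le128A^2\tau^2\sum_uS_u(t)M_u(t)\le2^{13}A^2\tau^2QL\,W=\frac\tau8W.$$

In the remaining terms both vertices are adjacent to $v_j$. Bound the minimum by the geometric mean and use $\alpha_j\ge1/2$. Step $j$ then contributes at most
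$$2A\bar y_j\Bigl(\sum_{u\sim v_j}\sqrt{M_u(j-1)M_u(t)}\Bigr)^2.$$
Split the sum according to the direction of the edge, and apply Cauchy–Schwarz to each part. The vertex $v_j$ has at most $k$ out-neighbors, and $\sum_{u\sim v_j}M_u(j-1)\le1$ by (8). So the last display is at most
$$4A\bar y_j\Bigl(k\sum_{u:\,v_j\to u}M_u(j-1)M_u(t)+\sum_{u:\,u\to v_j}M_u(t)\Bigr).$$
Now fix $u$ and sum over $j$. Since $\bar y_j\le4(1-\alpha_j)$, telescoping gives
$$\sum_{j:\,v_j\sim u}\bar y_jM_u(j-1)\le4M_u(0)\le8Q\lambda.$$
Also $\sum_{j:\,u\to v_j}\bar y_j\le2k\lambda$. The remaining terms therefore contribute at most
$$40AkQ\lambda\sum_uM_u(t)\le80AkQ^2\lambda W\le\frac\tau8W.$$

We conclude that $\sum_uR_u(t)\le\tau W/4$. So the vertices with $R_u>\tau y_u/2$ carry at most half of the weight $W$. The orientation also gives $\sum_vy_v\sum_{x\sim v}y_x\le4k\lambda W$. So the vertices violating the second condition of (8) carry weight at most $12Qk\lambda W/\tau<W/4$. Some vertex belongs to neither set. $\square$

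## 5 Averaging on trees: proof of Theorem 2.2

We use induction on $r$. For $r=1$ the factors can be absorbed into the node weights, and dynamic programming gives the exact value.

Let $r\ge2$. Suppose that the tree has $N$ nodes, and put $J=\lceil2N^2/\gamma^2\rceil$. We repeatedly contract a leaf into its neighbor, changing the distribution slightly each time. A node $a$ of the current tree has a *visible* state, which is its original state. It also has a *hidden* part, which assigns states to the original nodes contracted into it. We maintain two properties.

- The visible states have their original joint distribution. This is again a product of node and edge weights on the current tree.
- Given the visible states, the hidden parts are independent. That of $a$ is uniform on a list of at most $J$ entries, depending only on the visible state of $a$.

Contract a leaf $a'$ into $a$, and condition on a visible state $s$ of $a$ of positive probability. The new hidden part $\xi$ of $a$ consists of the old one and all the data of $a'$. It takes polynomially many values, with known probabilities. It is independent of the data $\omega$ at the other nodes.

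Write the product of the factors as $f_\xi(\omega)F(\omega)$, where $f_\xi$ collects the factors involving a node hidden in $a$. The function $F$ does not depend on $\xi$, because paths between the other original nodes avoid the nodes hidden in $a$.

We claim that each inner product $\mathbb E[f_\xi(\omega)f_{\xi'}(\omega)\mid s]$, with $\xi,\xi'$ fixed, is a tree average of arity $r-1$ and polynomial size. As the state of a current node $x$, take its visible state, its position in its list, and $\operatorname{link}(a,x)$. Give it the time of the visible state. The last coordinate is determined by the visible state of $x$ and the state of the next node towards $a$, so the distribution is still a product over the tree. Once $\xi$ is fixed, each factor of $f_\xi$ involves at most $r-1$ current nodes. Every link it needs is determined by their states and the links between them. This proves the claim. By induction, we can compute all these inner products within $1/(8J^2)$.

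Let $\bar f=\mathbb E_\xi f_\xi$. We choose $\xi_1,\dots,\xi_J$ in turn, each time minimizing the computed value of
$$E_i=\Bigl\|\sum_{l\le i}(f_{\xi_l}-\bar f)\Bigr\|_2^2.$$
For a random $\xi_i$ the cross term has mean zero, so the mean of $E_i$ is at most $E_{i-1}+1$. Each computed value has error at most $4i^2/(8J^2)\le1/2$. Hence $E_i\le E_{i-1}+2$, and $E_J\le2J$.

For each $s$, replace the distribution of $\xi$ by the uniform distribution on the chosen list. This restores the two properties. Since $|F|\le1$, Cauchy–Schwarz shows that the value changes by at most $\sqrt{2/J}\le\gamma/N$. After $N-1$ contractions one node remains, and we sum over its states directly. All the numbers involved have polynomial bit length. $\square$

## 6 Algorithmic implications: proof of Theorem 2.3

If $\lambda\le\epsilon/n$ we output $1$. Otherwise $1/\gamma$, $1/\eta$, $1/\tau$ and $\zeta$ are all bounded by polynomials in $n/\epsilon$. The main remaining step is the following.

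**Lemma 6.1** *Suppose that the first $t-1$ steps are sound and that $v_t$ has been chosen. Then $\kappa_t^*$ can be computed within $\gamma/2$ in time $(n/\epsilon)^{O(1+\log(kL)/\log\zeta)}$.*

**Proof:** We must sum the weights of the diagrams in $\mathcal D_{t-1}$ with support $\{v_t\}$. Root each of them at its live particle. Write the label of a particle $x$ as $v_{\ell(x)}$, so that $\ell=t$ at the root and $\ell<t$ elsewhere.

*Truncation.* Put $\Gamma=2k/\tau$. For a particle $x$ let
$$s(x)=\sum_{j<\ell(x),\ v_j\to v_{\ell(x)}}\bar y_j,\qquad q_x=\lfloor s(x)/\Gamma\rfloor.$$
The support of a $j$-cluster contains at most $k$ out-neighbors of $v_j$. Hence $\sum_xs(x)\le k\sum_j\bar y_jn_j(T)$, and
$$\prod_j(1+\tau\bar y_j)^{n_j(T)}\ge\exp\Bigl(\sum_xq_x\Bigr).$$
By Theorem 4.1(b), the sum of $|w_{t-1}(T)|\,\zeta^{m(T)}e^{\sum_xq_x}$ over our diagrams is at most $1$. At the cost of an error $\gamma/4$, we may therefore keep only those with
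$$m(T)\le m_0=\lceil\log_\zeta(8/\gamma)\rceil\qquad\text{and}\qquad\sum_xq_x\le q_0=\lceil\ln(8/\gamma)\rceil.$$

*Shapes.* A *shape* is an unlabelled tree of particles and events, rooted at a particle. It specifies the type and numbering of the edges at each event, and an order on the children of each particle. Every event must have an admissible pair of edge counts. Every particle must have exactly one closing edge, except the root, which has none.

A shape with $m$ particles has fewer than $m$ events of degree one and fewer than $m$ other events. So there are $2^{O(m_0)}$ shapes to consider. Let $d_x$ be the number of children of the particle $x$. In a diagram these children have distinct times, so each diagram corresponds to exactly $\prod_xd_x!$ labelled shapes. We enumerate the shape and the numbers $q_x$; there are $2^{O(m_0+q_0)}$ choices.

*Valid labellings.* Call a labelling of the shape *locally valid* if

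- the root has $\ell=t$, all events have times in $\{1,\dots,t-1\}$, and each $q_x$ has its prescribed value;
- each closing edge joins a particle $x$ to an event of time $\ell(x)$;
- each side edge joins a particle $x$ to an event of time $j<\ell(x)$ with $v_j\sim v_{\ell(x)}$.

Give particles time $0$. Two particles then lie in the same $j$-cluster exactly when their link is less than $j$. A locally valid labelling is a diagram if and only if the following four conditions hold.

1. Distinct particles $x,x'$ with $\operatorname{link}(x,x')<\min\{\ell(x),\ell(x')\}$ have distinct, nonadjacent labels.
2. Distinct events of the same time $j$ have link greater than $j$.
3. Suppose that a side edge joins $x$ to an event of time $j$. Then no particle $x'$ with $\operatorname{link}(x,x')<j<\ell(x')$ has a label that is adjacent to $v_j$ and precedes that of $x$ in the fixed order on $V$.
4. For each non-root particle $x$ there is a particle $x'$ with $\operatorname{link}(x,x')<\ell(x)<\ell(x')$.

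Necessity follows from the construction in Section 3. For sufficiency we show by induction on $j\le t$ that every $j$-cluster belongs to $\mathcal D_{j-1}$. The $1$-clusters are single particles. By condition 2, a $(j+1)$-cluster contains at most one event of time $j$. If it contains none, it is a $j$-cluster with no particle labelled $v_j$, and it is kept at step $j$. Otherwise it consists of $j$-clusters joined to that event. Condition 4 shows that those attached by closing edges are eligible for the first list. Condition 3 shows that the side edges end at the correct particles. Condition 1 gives disjointness and independence.

*The distribution.* Let $\operatorname{par}(x)$ be the time of the parent of $x$, with $\operatorname{par}=t$ at the root. Give a locally valid labelling the weight
$$\prod_{\text{particles }x}\frac{g_{v_{\ell(x)}}(\operatorname{par}(x)-1)}{d_x!}\prod_{\text{events }e}|c(e)|,\tag{12}$$
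and give other labellings weight zero. This is a product of node and edge weights, so its sum $\Omega$ can be computed exactly.

To bound $\Omega$, we sum from the leaves up. At an event of time $j$, a child attached by a closing edge contributes at most $\bar y_j\le1$. A child attached by a side edge contributes at most $1$ after summing over its label, by (8).

If the event hangs from its parent $x$ by a closing edge, its time is determined by the label of $x$. Suppose instead that it hangs by a side edge. Then either it has a closing child, or the second bound of (2) applies. By Theorem 4.1(a), it contributes at most $3\bar y_j\,8^{\deg e}$ in both cases. The sum of $\bar y_j$ over its possible times is at most $s(x)+2k\lambda\le\Gamma(q_x+2)$. Therefore
$$\Omega\le8^{3m_0}\prod_x\frac{(3\Gamma(q_x+2))^{d_x}}{d_x!}\le8^{3m_0}(3\Gamma)^{2m_0}e^{q_0+2m_0}.$$
Since $\Gamma=O(\zeta kL)$, this is $(n/\epsilon)^{O(1+\log(kL)/\log\zeta)}$. We discard the choices with $\Omega=0$, and otherwise normalize (12) to a distribution.

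*The factors.* Conditions 1–3 and the signs of the $c(e)$ are products of factors of arity at most three. For each $x$, the indicator of condition 4 is one minus a product of factors of arity two. Expanding over all $x$ gives at most $2^{m_0}$ signed terms.

It remains to supply the powers of $p_j$ that occur in (5) but not in (12). Each $j$-cluster has a unique node closest to the root. This node is a particle, and $x$ is such a particle exactly when $j\le\operatorname{par}(x)$. The factor $p_j$ for its cluster is already in (12) exactly when $j<\operatorname{par}(x)$ and $v_j\sim v_{\ell(x)}$. In that case call the pair $(x,j)$ *paid*.

For each particle $x$ and each $j<t$, attach to the root an extra leaf of time $0$. It carries an independent coin, which is heads with probability $1-p_j$. For each particle $x'$, including $x$ itself, introduce a factor that is $0$ if all of the following hold, and $1$ otherwise:

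- the coin is heads, $j\le\operatorname{par}(x)$, and $(x,j)$ is not paid;
- $\operatorname{link}(x,x')<j<\ell(x')$ and $v_j\sim v_{\ell(x')}$.

This factor involves the coin, $x$, the parent of $x$, and $x'$. Averaging over the coins gives one factor $p_j$ for each unpaid $j$-cluster that touches $v_j$, as (5) requires.

The truncated sum is now a linear combination of $2^{O(m_0+q_0)}$ tree averages of arity four, with coefficients $\pm\Omega$. Each has size polynomial in $n/\epsilon$. Theorem 2.2 evaluates the combination within $\gamma/4$ in the stated time. $\square$

We can now describe the algorithm. At step $t=1,\dots,n$ it does the following.

1. Choose a good vertex $v_t$.
2. Estimate $\kappa_t^*$ by Lemma 6.1. Round the estimate to the nearest multiple of $\gamma/2$, and let $\kappa_t$ be the closest point of $[0,2\lambda]$ to the result.
3. Update $g$, $M$ and $C$.

The output is $\widehat Z=\prod_t(1+\kappa_t)$.

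Every step is sound, by induction. Indeed, Theorem 4.1(c) supplies a good vertex. Lemma 3.1 gives $\kappa_t^*\in(0,2\lambda]$, so $|\kappa_t-\kappa_t^*|\le\gamma$. Since $\gamma\le\epsilon/(4n)$, the same lemma shows that $e^{-\epsilon}Z\le\widehat Z\le e^\epsilon Z$.

Finally we check the bit complexity. The numbers $\kappa_t$, $g_u$, $\alpha_t$ and $M_u$ are rationals of polynomial length and are kept exactly. The matrix $C$ is used only to choose $v_t$, and we keep it approximately. Its entries are at most $1$, and (7) is a quadratic map with coefficients polynomial in $n/\epsilon$. Each step thus magnifies small errors by at most a polynomial factor. So $O(n\log(2n/\epsilon))$ bits suffice to know every $R_u$ within $\tau\eta/4$.

We choose a vertex that satisfies the second condition of (8) and whose computed row sum is at most $3\tau y_v/4$. Such a vertex exists by Theorem 4.1(c), and any such vertex is good. This completes the proof of Theorem 2.3. $\square$

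## 7 Future research

The most natural question is whether an FPTAS exists for $\lambda\le c/k$ on graphs of degeneracy $k$ and arbitrary degrees. The logarithm in our bound comes from Lemma 4.2. The bound $M_u$ ignores cancellations and may lose a factor $e^{A\tau S_u}$. We need this loss to stay bounded until $g_u$ has dropped to about $\lambda/\Delta$.

A second question is quantitative. Our expansion works only at small activities, and we have not optimized the constants. It would be interesting to combine an adaptive elimination order with the contraction estimates behind Weitz's theorem. This might improve on $\lambda_c(\Delta)$ for sparse graphs of moderate degree.

## References

[1] N. Anari, K. Liu and S. Oveis Gharan, "Spectral independence in high-dimensional expanders and applications to the hardcore model," *Proc. 61st IEEE FOCS*, 2020.

[2] L. Babai, N. Nisan and M. Szegedy, "Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs," *J. Comput. System Sci.* **45** (1992).

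[3] A. Barvinok, *Combinatorics and Complexity of Partition Functions*, Springer, 2016.

[4] X. Chen, Z. Chen, Y. Yin and X. Zhang, "Rapid mixing at the uniqueness threshold," *Proc. 57th ACM STOC*, 2025.

[5] Z. Chen, C. Wang and X. Zhang, "Zero-freeness for random regular graphs up to the replica symmetry breaking threshold," arXiv:2610.40510, 2026.

[6] C. Efthymiou, "Spectral independence beyond uniqueness using the topological method," arXiv:2211.03753, 2022.

[7] A. Galanis, D. Štefankovič and E. Vigoda, "Inapproximability of the partition function for the antiferromagnetic Ising and hard-core models," *Combin. Probab. Comput.* **25** (2016).

[8] H. Guo and X. Zhang, "Approximating spin systems on planar graphs," arXiv:2608.06172, 2026.

[9] T. Hayes, "A simple condition implying rapid mixing of single-site dynamics on spin systems," *Proc. 47th IEEE FOCS*, 2006.

[10] R. Kyng, Y. T. Lee, R. Peng, S. Sachdeva and D. Spielman, "Sparsified Cholesky and multigrid solvers for connection Laplacians," *Proc. 48th ACM STOC*, 2016.

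[11] V. Patel and G. Regts, "Deterministic polynomial-time approximation algorithms for partition functions and graph polynomials," *SIAM J. Comput.* **46** (2017).

[12] H. Peters and G. Regts, "On a conjecture of Sokal concerning roots of the independence polynomial," *Michigan Math. J.* **68** (2019).

[13] A. D. Scott and A. D. Sokal, "The repulsive lattice gas, the independent-set polynomial, and the Lovász local lemma," *J. Stat. Phys.* **118** (2005).

[14] A. Sinclair, P. Srivastava, D. Štefankovič and Y. Yin, "Spatial mixing and the connective constant: optimal bounds," *Probab. Theory Related Fields* **168** (2017).

[15] A. Sly, "Computational transition at the uniqueness threshold," *Proc. 51st IEEE FOCS*, 2010.

[16] A. Sly and N. Sun, "Counting in two-spin models on $d$-regular graphs," *Ann. Probab.* **42** (2014).

[17] D. Weitz, "Counting independent sets up to the tree threshold," *Proc. 38th ACM STOC*, 2006.

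[18] Y. Yin and X. Zhang, "Deterministic approximate counting beyond bounded degree," arXiv:2611.41741, 2026.
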